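# Resolution Limits of Stable Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are thought to be both stable and discriminative because their nonlinearities move information from large eigenvalues to small ones. We determine how much this mechanism can deliver. For any two $m$-tone signals on an abelian Cayley graph, we find the largest margin by which a GNN with input gain $G$ and stability constant $\Delta$ can separate them, up to a factor depending only on $m$. The limit holds for every depth, width and nonlinearity, places no condition on individual layers, and is attained with a single graph convolution. On a cycle with $N$ nodes, typical neighboring frequencies have optimal margin of order $(G^2\Delta/N)^{1/3}$ under relative perturbations and $(G\Delta/N)^{1/2}$ under absolute perturbations, against $\Delta/N$ for linear filters. At fixed gain and margin, GNNs therefore need $\Delta$ of order $N$, just as linear filters do. This last conclusion persists when stability is required only on Laplacians of graphs with nonnegative weights.

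## I. Introduction

A filter that separates two nearby high frequencies is sensitive to small dilations. Scattering transforms retain high-frequency information stably by demodulating it with a nonlinearity [2]. Gama, Bruna and Ribeiro [1] carried this reasoning to graphs. They proved that GNNs with integral Lipschitz filters are stable to relative perturbations of the graph. Such filters may be arbitrarily sharp near the eigenvalue zero, and a nonlinearity spills energy towards it. They concluded that GNNs can stably discriminate eigenvectors that linear filters cannot.

Only the stability half of this conclusion is a theorem in [1], and its bound is reported there to be loose. This leaves open how small the stability constant of a discriminative GNN could be, given the best architecture and a perfectly tight analysis.

Our main contribution answers this question for signals made of finitely many tones on abelian Cayley graphs, which include cycles, periodic grids and hypercubes. The optimal margin is of order

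$$\max_{k\neq0}\ \min\{G/|k|,\ \Delta r_k\},$$

where $r_k$ is the gap between the eigenvalues on which the $k$th harmonics of the two signals fall (Thm. 1). The constants $G$ and $\Delta$ refer to the whole network. The result thus also covers networks with unstable layers whose errors cancel, and it limits every possible improvement of the bounds in [1].

The closest earlier work is [3], which shows that single-layer GNNs discriminate every pair of signals that their filter banks do, and sometimes more. It gives no margin. The works [4], [5] discuss related trade-offs through upper bounds on stability constants, and [6] describes which irreducible components an activation couples. We know of no earlier lower bound on the stability constant that applies to all GNNs achieving a given discrimination.

Several of our tools come from elsewhere. Relaxing permutations to doubly stochastic matrices goes back to Tinhofer [7], and metric versions of this relaxation are connected to GNNs in [8]. Building a joint operator from an intertwining relation follows an idea from Markov chain duality [9]. We use the Fejér–Korovkin kernel [10] and the size-independent stability of rational filters [11]. The gradual rewiring in Appendix E is inspired by Berg's technique [12] and by the Hölder continuity of rotation algebras [13].

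Sec. II shows that the output of a GNN changes little under fractional relabelings of any graph (Prop. 1) and under finite perturbations (Prop. 2). Sec. III derives the optimal margin (Thm. 1), evaluates it on grids (Thm. 2, Cor. 1), and treats nonnegative weights (Thm. 3). Sec. IV discusses the results and Sec. V concludes.

## II. Invariance Properties of Graph Neural Networks

A *shift operator* is a real symmetric matrix $S$, of any size $N$, with spectrum in $[0,3)$. This range contains the spectra of normalized Laplacians. As in [1], edge weights may have either sign. A *Laplacian* is a shift operator with zero row sums and nonpositive off-diagonal entries. A signal $X$ assigns a feature vector $X_i$ to each node, and $\|X\|^2=N^{-1}\sum_i\|X_i\|_2^2$. A complex feature counts as two real ones. Matrices carry the operator norm.

A *GNN* $\Phi(S,X)$ is any finite composition of two kinds of maps:

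- banks of graph filters $h(S)$ with continuous frequency responses;
- *node maps*, which apply one continuous function to the feature vector of each node.

The output has one real feature, whose average over the nodes is denoted $\bar\Phi(S,X)$.

**Definition 1 (Gain and stability).** Let $G,\Delta>0$. A GNN is *$(G,\Delta)$-admissible* if, for all shift operators and signals,

$$\|\Phi(S,X)-\Phi(S,X')\|\le G\|X-X'\|,\tag{1}$$

$$\|\Phi(\hat S,X)-\Phi(S,X)\|\le\Delta\|E\|\|X\|+o(\|E\|).\tag{2}$$

Here $E$ is symmetric. The shift operator $\hat S$ equals $S+E$ in the *absolute* model and $S+ES+SE$ in the *relative* model. The remainder may depend on $N$, $S$ and $X$.

The *gap* between two eigenvalues is $r(a,b)=|a-b|$ in the absolute model and $r(a,b)=|a-b|/(a+b)$ in the relative model, with $r(0,0)=0$. Statements that name no model hold in both. For the rest of this section, $\Phi$ is $(G,\Delta)$-admissible.

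### A. Fractional Relabelings

Permutation equivariance compares graphs with $SP=PS'$ for a permutation matrix $P$. Any doubly stochastic matrix can take the place of $P$, at a price determined by how far it moves the signal.

**Proposition 1 (Fractional relabeling).** *Let $S,S'$ be shift operators and let $B$ be doubly stochastic with $SB=BS'$. Then*

$$|\bar\Phi(S,X)-\bar\Phi(S',X')|\le G\Big(\frac1N\sum_{i,j}B_{ij}\|X_i-X'_j\|_2^2\Big)^{1/2}.$$

*Proof.* See Appendix A. ∎

Unlike a permutation, $B$ can have a large null space, on which $S'$ is unconstrained. Thus a GNN of bounded gain barely notices certain large changes of the graph.

### B. Effect of Finite Graph Perturbations

**Proposition 2 (Finite perturbations).** *Let $S,\hat S$ be shift operators.*

*(i) If they share an orthonormal eigenbasis, with eigenvalues $a_j$ and $b_j$, then*

$$\|\Phi(S,X)-\Phi(\hat S,X)\|\le\frac\pi2\,\Delta\,\max_j r(a_j,b_j)\,\|X\|.$$

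*(ii) In the relative model, if $\pm(\hat S-S)\preceq\varepsilon S$ with $\varepsilon\le1/2$, the same difference is at most $\Delta\varepsilon\|X\|$. This uses (2) only along the segment from $S$ to $\hat S$. If the two commute, it uses only matrices $E$ that commute with them.*

*Proof.* See Appendix B. ∎

## III. Discriminability Properties of Graph Neural Networks

Let $\Gamma$ be a finite abelian group with weights $w_s=w_{-s}\ge0$ that sum to one. Its Cayley graph has the Laplacian

$$(Su)(g)=\sum_{s\in\Gamma}w_s\big(u(g)-u(g+s)\big).$$

Write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Z(\phi)=m^{-1/2}(e^{i\phi_1},\dots,e^{i\phi_m})$. A homomorphism $\theta:\Gamma\to\mathbb T^m$ and a phase $\phi\in\mathbb T^m$ define the *$m$-tone signal*

$$X_{\theta,\phi}(g)=Z(\theta(g)+\phi).$$

It has norm one, and each of its $m$ features is an eigenvector of $S$. The task is to tell $\theta$ from another homomorphism $\hat\theta$ without knowing the phase.

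**Definition 2 (Margin).** With $\phi$ uniform, the margin of $\Phi$ is

$$\big|\mathbb E_\phi\bar\Phi(S,X_{\theta,\phi})-\mathbb E_\phi\bar\Phi(S,X_{\hat\theta,\phi})\big|.$$

The *optimal margin* $\kappa^\star$ is its supremum over all $(G,\Delta)$-admissible GNNs.

The network may be designed for the particular pair. A network whose readouts are separated by a threshold with gap $\kappa$ at all phases has margin at least $\kappa$.

### A. Optimal Margin of Stable GNNs

For $k\in\mathbb Z^m$, the *harmonic* $e^{ik\cdot\theta}$ is an eigenvector with eigenvalue

$$a_k=\sum_sw_s\big(1-\cos(k\cdot\theta(s))\big).$$

Define $b_k$ in the same way from $\hat\theta$. Put $r_k=r(a_k,b_k)$ and $|k|=\max_j|k_j|$.

**Theorem 1 (Optimal margin).** *For every abelian Cayley graph, every $\theta,\hat\theta$ and all $G,\Delta>0$,*

$$\frac{M}{\max\{3,m\}}\le\kappa^\star\le5M,\qquad M:=\max_{k\ne0}\min\Big\{\frac G{|k|},\,\Delta r_k\Big\}.\tag{3}$$

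*The lower bound is achieved by one filter placed between two node maps, with an output that does not depend on the node or the phase. If $m=1$ and the network receives only the real eigenvector $\cos(\theta+\phi)$, the optimal margin lies between $M/128$ and $5M$.*

*Proof.* See Appendix C. ∎

For comparison, take $m=1$ and a linear filter followed by a modulus. Its margin $\big||h(a_1)|-|h(b_1)|\big|$ is at most $\min\{G,\frac\pi2\Delta r_1\}$, by (1) and Prop. 2(i) on a single node. The construction in Appendix C with $k=1$ attains this order. Linear filters therefore realize the first term of the maximum in (3), and the other terms account for the entire benefit of nonlinear processing.

**Remark 1 (Eigenvector misalignment).** Consider a network with $L$ layers, $F$ features, integral Lipschitz constant $C$ and an activation that vanishes at zero. The proof of [1, Thm. 4] gives (2) with $\Delta=2C(1+\delta\sqrt N)LF^{L-1}$, where $\delta$ measures the misalignment between the eigenvectors of $E$ and $S$. The dependence on $N$ does not let these networks escape Thm. 1. When $M\le\Delta/5$, Appendix C bounds the margin by $6M$ using only perturbations with $\delta=0$. This applies with $G=F^{L-1}$ and $\Delta=2CLF^{L-1}$.

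### B. Effect of the Perturbation Model on Grids

Let $\Gamma=\mathbb Z_p^d$ with equal nearest-neighbor weights, and let $\theta_j(g)=2\pi\langle n_j,g\rangle/p$ for frequencies $n_1,\dots,n_m\in\mathbb Z_p^d$. Obtain $\hat\theta$ by adding one to the first coordinate of $n_1$.

**Theorem 2 (Typical frequencies).** *Fix $m$ and $d$, and let $p\to\infty$ through primes. Suppose $\Delta\ge G$ and $\eta:=\Delta/(Gp)\to0$. For independent uniform frequencies,*

$$\kappa^\star\asymp G\,\eta^{1/2}\quad\text{(absolute model)},\qquad\kappa^\star\asymp G\,\eta^{d/(2d+m)}\quad\text{(relative model)}.$$

*Precisely, for each $\beta>0$ and all large $p$, these hold with probability at least $1-\beta$, with constants depending only on $\beta,m,d$.*

*Proof.* See Appendix D. ∎

On the cycle $\mathbb Z_N$ with one tone, we can count the exceptions. Call a frequency $n$ *$\kappa$-resolvable* if some admissible GNN, in the relative model, separates $n$ from $n+1$ with margin at least $\kappa$.

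**Corollary 1 (Resolvable frequencies).** *Fix $0<\kappa\le\min\{G,\Delta\}/12$. For all large $N$, the number of $\kappa$-resolvable frequencies is within absolute constant factors of $G^2\Delta/\kappa^3$. Each lies within $16\Delta/\kappa$ of a point $jN/k$ with $1\le k\le5G/\kappa$.*

*Proof.* See Appendix D. ∎

### C. Graphs with Nonnegative Weights

The proof of Thm. 1 evaluates the network on auxiliary graphs with signed weights. One might hope to avoid the limit by giving up stability on such graphs. The next result rules this out at fixed gain and margin.

**Theorem 3 (Stability on Laplacians only).** *Suppose (1) and (2) are required only when $S$ and $\hat S$ are Laplacians. For $0<\kappa\le\min\{G,\Delta\}$, the number of $\kappa$-resolvable frequencies of the cycle $\mathbb Z_N$ is at most*

$$c\,(G/\kappa)^2\sqrt{N\Delta/\kappa},$$

*where $c$ is an absolute constant. In particular, resolving half of them requires $\Delta\ge N\kappa^5/(4c^2G^4)$.*

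*Proof.* See Appendix E. ∎

The order $N$ in the last bound is optimal, since linear filters resolve half of the frequencies with $\Delta=O(\kappa N)$.

## IV. Discussions

**Frequency mixing.** On a cycle, the $k$th harmonics of neighboring tones are $k$ frequency bins apart. Balancing $G/k$ against $\Delta k/N$ gives the square root in the absolute model. Among the first $K$ harmonics, one also aliases to within $N/K$ bins of zero. Its relative gap is typically of order $K^2/N$, which gives the cube root. This second effect is the mechanism proposed in [1]. By Thm. 2, it strengthens with the number of tones and fades as the dimension grows.

**Graph sensitivity and input sensitivity.** In the regime of Thm. 2, margin $\kappa$ at a typical frequency of the cycle has the following cost.

| Architecture | Necessary and sufficient, up to constants |
|---|---|
| Linear filter | $\Delta\gtrsim\kappa N$ |
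| GNN, absolute model | $G\Delta\gtrsim\kappa^2N$ |
| GNN, relative model | $G^2\Delta\gtrsim\kappa^3N$ |

A nonlinearity reduces sensitivity to the graph only by increasing sensitivity to the input, relative to the margin.

**Feature identification.** The example in [1, Sec. IV] concerns the two largest eigenvalues. On an even cycle this pair has $r_2=1$ in the relative model, so a stable GNN does separate it with constant margin. By Cor. 1, only boundedly many neighboring pairs share this property, however large the graph. On a weighted hypercube, the harmonics of a tone are the tone itself and the constant. There $M=\min\{G,\Delta r_1\}$, and no GNN improves on a linear filter by more than a constant factor.

## V. Conclusions

We determined the trade-off between gain, stability and discriminability for tones on abelian Cayley graphs. One convolution applied to a well-chosen harmonic is optimal among all GNNs, up to a constant depending on the number of tones. Frequency mixing improves small margins polynomially. At fixed gain and margin, it does not improve the order of the stability constant at typical frequencies.

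The lower bounds on $\Delta$ rely on (1) and (2) holding across graph sizes. When only Laplacians are admitted and $G=\Delta=1$, our results place the typical margin on cycles between $N^{-1/3}$ and $N^{-1/5}$, and we have not determined the exponent. Props. 1 and 2 hold on all graphs, but matching constructions beyond the abelian case remain open.

## Appendix A. Fractional Relabelings

Given a positive probability vector $\mu$, a *weighted shift operator* is a real matrix that is self-adjoint on $L^2(\mu)$ with spectrum in $[0,3)$. It is a *weighted Laplacian* if it also has zero row sums and nonpositive off-diagonal entries. Norms, adjoints and node averages are then taken with respect to $\mu$.

**Lemma 1.** *Let $Ju=u\circ f$ for a map $f$ between node sets. If $AJ=JS$, then $\Phi(A,JX)=J\Phi(S,X)$. If $f$ preserves measure, the two outputs have the same average.*

*Proof.* We have $h(A)J=Jh(S)$ for polynomials $h$, and hence for all $h$ by interpolation on the two spectra. Node maps commute with $J$. ∎

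**Lemma 2.** *Inequality (1) and the bound in Prop. 2(ii) extend to weighted shift operators. If admissibility is assumed only for Laplacians, they extend to weighted Laplacians.*

*Proof.* Suppose first that $\mu_i=n_i/n$ is rational. Replace node $i$ by $n_i$ copies, and let $J$ be the isometry that copies signals. Replace each operator $A$ involved by

$$\tilde A=JAJ^*+c(I-JJ^*),$$

where $c<3$ is the largest norm among those operators. Then $\tilde A$ is a shift operator and $\tilde AJ=JA$. Its off-diagonal entries are $A_{ij}/n_j$ for $i\ne j$, and $(A_{ii}-c)/n_i\le0$ between copies of one node. So Laplacians remain Laplacians. Inequalities $\pm(A'-A)\preceq\varepsilon A$ are also preserved, and Lemma 1 gives the claim.

For general $\mu$, take rational $\mu'\to\mu$ and replace $A$ by $\operatorname{diag}(\mu_i/\mu_i')A$. This matrix is self-adjoint on $L^2(\mu')$, has the same quadratic form and sign pattern as $A$, and converges to $A$. The claim follows by continuity. ∎

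*Proof of Prop. 1.* Take as nodes the pairs $(i,j)$ with $B_{ij}>0$, with weights $\mu_{ij}=B_{ij}/N$. Both coordinate maps preserve measure. Their pullbacks $J_1,J_2$ are isometries with $J_1^*J_2=B$. Put $J=[J_1\ J_2]$ and $D=S\oplus S'$. The relation $SB=BS'$ and its transpose say that $D$ commutes with

$$J^*J=\begin{pmatrix}I&B\\B^{\mathsf T}&I\end{pmatrix}.$$

Let $A=JD(J^*J)^\dagger J^*$, where $\dagger$ denotes the pseudoinverse. Then $A$ is self-adjoint, satisfies $AJ=JD$, and vanishes on the orthogonal complement of the range of $J$. It is therefore a weighted shift operator with $AJ_1=J_1S$ and $AJ_2=J_2S'$. By Lemmas 1 and 2,

$$|\bar\Phi(S,X)-\bar\Phi(S',X')|=|\bar\Phi(A,J_1X)-\bar\Phi(A,J_2X')|\le G\|J_1X-J_2X'\|.$$

This is the stated bound. Only (1) was used. ∎

## Appendix B. Finite Graph Perturbations

*Proof of Prop. 2.* Suppose that along a continuous path, each $S_{t+s}$ is a perturbation of $S_t$ with $\|E\|\le\ell|s|+o(s)$. By (2) and the mean value inequality for Dini derivatives, $t\mapsto\Phi(S_t,X)$ is Lipschitz with constant $\Delta\ell\|X\|$. The straight segment then gives (i) in the absolute model.

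For (ii), let $D=\hat S-S$ and $S_t=S+tD$. Then $\pm D\preceq2\varepsilon S_t$, so $D$ vanishes on $\ker S_t$ and the integral

$$E_t=\int_0^\infty e^{-uS_t}De^{-uS_t}\,du$$

converges. It satisfies $E_tS_t+S_tE_t=D$ and $\pm E_t\preceq2\varepsilon\int_0^\infty S_te^{-2uS_t}du\preceq\varepsilon I$. Thus $S_{t+s}$ is the relative perturbation of $S_t$ by $sE_t$. If $S$ and $\hat S$ commute, $E_t$ commutes with both.

For (i) in the relative model, we may assume by continuity that both matrices are positive definite, since adding a small positive multiple of $I$ does not increase any gap. For $t\in[0,\pi]$ define, on $2N$ nodes,

$$S_t=I_2\otimes\frac{S+\hat S}2+R_t\otimes\frac{S-\hat S}2,\qquad R_t=\begin{pmatrix}\cos t&\sin t\\\sin t&-\cos t\end{pmatrix}.$$

This path has constant spectrum and joins $S\oplus\hat S$ to $\hat S\oplus S$. Since $R_t$ and $\dot R_t$ anticommute, $\dot S_t=E_tS_t+S_tE_t$ for

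$$E_t=\tfrac12\dot R_t\otimes(S-\hat S)(S+\hat S)^{-1},\qquad\|E_t\|=\tfrac12\max_jr(a_j,b_j).$$

The map $E\mapsto ES_t+S_tE$ is invertible on symmetric matrices, so $S_{t+s}$ is a relative perturbation of $S_t$ by $sE_t+O(s^2)$. Apply the network to the signal $(X,0)$ and restrict its output to the first $N$ nodes. ∎

## Appendix C. Optimal Margin of Stable GNNs

We use the Fejér–Korovkin kernel

$$\rho_K(z)=\Big|\sum_{j=1}^Kc_je^{ijz}\Big|^2,\qquad c_j=\sqrt{\tfrac2{K+1}}\,\sin\tfrac{\pi j}{K+1}.$$

Here $\sum c_j^2=1$ and $\sum c_jc_{j+1}=\cos\frac\pi{K+1}$. So $\rho_K$ is an even trigonometric polynomial of degree $K-1$ with mean one and $0\le\rho_K\le K$, and

$$\operatorname{mean}\big(|1-e^{iz}|^2\rho_K(z)\big)=2-2\cos\tfrac\pi{K+1}\le\pi^2/K^2.\tag{4}$$

Both means are the same on any uniform grid with more than $K$ points.

*Proof of Thm. 1.*

**Reduction to phases.** Let $q$ be a multiple of $|\Gamma|$, and let $H\subset\mathbb T^m$ be the grid subgroup with $q^m$ points. Define a Laplacian on $H$ by

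$$(Tu)(\phi)=\sum_sw_s\big(u(\phi)-u(\phi+\theta(s))\big),$$

and define $\hat T$ from $\hat\theta$. They share the eigenvectors $e_k(\phi)=e^{ik\cdot\phi}$, for $k\in(-q/2,q/2]^m$, with eigenvalues $a_k$ and $b_k$.

For $\phi\in H$, Lemma 1 applied to $g\mapsto\theta(g)+\phi$ gives

$$\Phi(S,X_{\theta,\phi})(g)=\Phi(T,Z)(\theta(g)+\phi).$$

Average over $g$ and $\phi\in H$. By convergence of Riemann sums, the margin equals

$$\lim_{q\to\infty}|\bar\Phi(T,Z)-\bar\Phi(\hat T,Z)|.\tag{5}$$

**Upper bound.** If $M=0$, then $T=\hat T$. Otherwise let $K=\lceil G/M\rceil$ and $q>2K$. Every $k$ with $0<|k|<K$ has $G/|k|>M$, and therefore $\Delta r_k\le M$.

Let $T'$ have eigenvalue $a_k$ on $e_k$ for $|k|<K$, and $b_k$ otherwise. These values are even in $k$ modulo $q$ and lie in $[0,2]$, so $T'$ is a shift operator. Let

$$B_{\phi\phi'}=q^{-m}\prod_{j=1}^m\rho_K(\phi_j-\phi_j').$$

This matrix is doubly stochastic, is diagonal in the basis $e_k$, and annihilates $e_k$ for $|k|\ge K$. Hence $TB=BT'$. Prop. 1 and (4) give

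$$|\bar\Phi(T,Z)-\bar\Phi(T',Z)|\le\pi G/K\le\pi M.$$

The matrices $T'$ and $\hat T$ differ only on harmonics with $0<|k|<K$. By Prop. 2(i), their readouts differ by at most $\pi M/2$. The sum is less than $5M$.

For Remark 1, suppose $M\le\Delta/5$. On those harmonics, $|a_k-b_k|\le2r_ka_k/(1-r_k)\le\frac{5M}{2\Delta}a_k$. Prop. 2(ii) then replaces $\pi M/2$ by $5M/2$, using only commuting perturbations.

**A selective filter.** Assume $M>0$, and fix $k$ attaining the maximum in (3). Put $a=a_k$, $b=b_k$, $v=(a-b)/2$ and $\zeta=(a+b)/2+iv$. Define

$$h(\lambda)=\frac{(\lambda-b)^2}{(\lambda-a)^2+(\lambda-b)^2}=\frac12+v\operatorname{Re}\frac1{\lambda-\zeta}.$$

Then $0\le h\le1$, $h(a)=1$ and $h(b)=0$. For any real symmetric $S$, the resolvent $R=(S-\zeta I)^{-1}$ satisfies $\|R\|\le1/|v|$ and $\|SR\|\le|\zeta|/|v|$. Moreover,

$$h(\hat S)-h(S)=-v\operatorname{Re}\big[R(\hat S-S)R\big]+O(\|E\|^2).$$

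The first-order term has norm at most $\|E\|/|v|$ in the absolute model and $2|\zeta|\|E\|/|v|$ in the relative model. Since $|\zeta|\le(a+b)/\sqrt2$, it is at most $3\|E\|/r_k$ in either case.

**Lower bound.** For $z\in\mathbb C^m$ define

$$\psi(z)=\frac{\min_j|z_j|}{\|k\|_2}\prod_j\Big(\frac{z_j}{|z_j|}\Big)^{k_j},$$

with $\psi(z)=0$ if a coordinate vanishes. In polar coordinates $z_j=u_je^{iy_j}$, the Cauchy–Schwarz inequality gives, almost everywhere,

$$|d\psi|^2=\frac{(d\min_ju_j)^2+(\min_ju_j)^2(k\cdot dy)^2}{\|k\|_2^2}\le\sum_j(du_j^2+u_j^2dy_j^2).$$

Since $\psi$ is continuous and generic segments avoid the sets $z_j=0$, it is 1-Lipschitz. With $\chi=1/(\sqrt m\|k\|_2)$, we also have $|\psi(z)|\le\chi\|z\|_2$. The network

$$\Phi(S,X)=\alpha\,|h(S)\psi(X)|$$

therefore has gain at most $\alpha$ and stability constant at most $3\alpha\chi/r_k$.

Since $\psi(X_{\theta,\phi})=\chi e^{ik\cdot(\theta+\phi)}$, the output is identically $\alpha\chi$ for $\theta$. It is zero for $\hat\theta$. Taking $\alpha=\min\{G,\Delta r_k/(3\chi)\}$ gives margin $\min\{G\chi,\Delta r_k/3\}$. The bound follows from $\chi\ge1/(m|k|)$.

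**Real input.** Taking the real part is a node map that increases neither norms nor distances, so the upper bound still applies. For the lower bound take $k\ge1$. Define $U$ and $V$ to vanish outside $[-1,1]$ and to satisfy

$$U(\cos y)=\cos ky-\cos(k+4)y=2\sin((k+2)y)\sin2y,$$

$$V(\cos y)=\cos ky-\cos(k+2)y=2\sin((k+1)y)\sin y.$$

Differentiating and using $|\sin jy|\le j|\sin y|$ gives Lipschitz constants $8(k+2)$ and $4(k+1)$. Also $|U(x)|\le4|x|$ and $|V|\le2$. Consider the network

$$\alpha V(x)\operatorname{clip}\big(h(S)U(x)\big),$$

where the product is nodewise and clip truncates to $[-2,2]$. Its gain is at most $\alpha(24k+40)\le64\alpha k$, and its stability constant is at most $24\alpha/r_k$. It is thus admissible for $\alpha=M/64$. On a tone the truncation is inactive, and only the $k$th harmonic survives the phase average. The margin is $\alpha(h(a)-h(b))/2=M/128$. ∎

**Remark 2 (FIR filters and ReLUs).** The margin of $\alpha|h(S)\psi(X)|$ is approached by admissible networks with polynomial filters and ReLUs. First, approximate $h$ by real polynomials on a complex neighborhood of $[0,3]$. By Cauchy's formula, the constants of the error tend to zero uniformly in $N$. Next, smooth $\psi$ and the modulus by averaging over small rotations, and interpolate them linearly on a fine shape-regular fan of simplicial cones. This preserves homogeneity and increases the relevant bounds by a factor $1+o(1)$. The resulting maps are maxima of minima of linear functions [14], hence ReLU networks without biases. Finally, rescale $\alpha$.

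## Appendix D. Margins on Grids and Cycles

Let $|y|_p$ be the largest distance of a coordinate of $y$ from $p\mathbb Z$. The grid has eigenvalues $\lambda(y)=d^{-1}\sum_l(1-\cos(2\pi y_l/p))$. The function $\sqrt\lambda$ is subadditive and comparable to $|y|_p/p$.

Put $y(k)=\sum_jk_jn_j$. Then $a_k=\lambda(y(k))$, and $b_k$ is obtained by adding $k_1$ to the first coordinate of $y(k)$. Using $|a-b|/(a+b)\le2|\sqrt a-\sqrt b|/\sqrt a$, we get

$$|a_k-b_k|=\frac2d\Big|\sin\frac{\pi k_1}p\,\sin\frac{\pi(2y(k)_1+k_1)}p\Big|,\qquad\frac{|a_k-b_k|}{a_k+b_k}\le\frac{\pi|k_1|}{|y(k)|_p}.\tag{6}$$

These formulas do not require $p$ to be prime.

*Proof of Thm. 2.* By Thm. 1 it suffices to estimate $M$. Each $y(k)$ with $0<|k|<p$ is uniform on $\mathbb Z_p^d$. Fix a small $\beta>0$. Every event excluded below has probability $O(\beta)+o(1)$.

In the absolute model, (6) gives $r_k\le2\pi|k|/p$, so $M\le G\sqrt{2\pi\eta}$. Conversely, take $k=(\lceil\eta^{-1/2}\rceil,0,\dots,0)$, so that $|k|=O(\sqrt p)$. Exclude the event that the second sine in (6) has modulus below $\beta$. Then $M\gtrsim\beta G\sqrt\eta$.

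In the relative model, put $K=\lceil\eta^{-d/(2d+m)}\rceil$ and $Y=pK^{-m/d}$. Then $K\to\infty$ and $K^2/Y\asymp G/\Delta\le1$. Consequently,

$$K=o(Y),\qquad Y=o(p),\qquad\Delta K/Y\asymp G/K.$$

By a union bound, we may exclude the event that $|y(k)|_p\le\beta Y$ for some $0<|k|\le K$. Then (6) gives $r_k\le\pi K/(\beta Y)$ for all these $k$. Hence $M\lesssim G/(\beta K)$.

For the converse, divide the torus into $\lfloor K^{m/d}\rfloor^d$ equal boxes. Two of the points $y(k)$ with $k\in\{0,\dots,K\}^m$ share a box. So some $0<|k|\le K$ has $y(k)\in[-2Y,2Y]^d$ modulo $p$.

There are $O(K^mY^d)=O(p^d)$ pairs $(k,y)$ in these ranges, and each satisfies $y(k)=y$ with probability $p^{-d}$. A fraction $O(\beta)+o(1)$ of them have $|k_1|\le\beta K$ or $|2y_1+k_1|\le\beta Y$, and we exclude their occurrence. For the $k$ found above, (6) now gives $|a_k-b_k|\gtrsim\beta^2KY/p^2$, while $a_k+b_k\lesssim Y^2/p^2$. Thus $r_k\gtrsim\beta^2K/Y$ and $M\gtrsim\beta^2G/K$. ∎

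*Proof of Cor. 1.* If $n$ is resolvable, Thm. 1 provides $1\le k\le5G/\kappa$ with $r_k\ge\kappa/(5\Delta)$. By (6), $|kn|_N\le5\pi k\Delta/\kappa$. This gives the stated location of $n$. Each $k$ contributes $O(k\Delta/\kappa)$ frequencies, and summing over $k$ gives the upper count.

Conversely, take a reduced fraction $j/k\in[0,1)$ with $k\le G/(3\kappa)$, and an integer $n$ with $u=n-jN/k\in[0,\Delta/(12\kappa)]$. Uniformly as $N\to\infty$,

$$r_k=\frac{2u+1}{u^2+(u+1)^2}+o(1)\ge\frac1{u+1}-o(1)\ge\frac{6\kappa}\Delta-o(1).$$

For large $N$ we get $M\ge3\kappa$, so $n$ is resolvable. There are $\Theta(G^2/\kappa^2)$ such fractions. Each contributes $\Theta(\Delta/\kappa)$ frequencies, and these sets are disjoint for large $N$. ∎

## Appendix E. Graphs with Nonnegative Weights

*Proof of Thm. 3.* Put $\gamma=2\pi/N$, $\omega=n\gamma$ and $\hat\omega=\omega+\gamma$. For an integer $K\ge2$ let

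$$\ell=\min_{0<k<K}\min\{|kn|_N,\ |k(n+1)|_N\},\qquad\varepsilon=K^2N/\ell^2.$$

We show that, when $\varepsilon$ is below a small absolute constant, the margin is

$$O(G/K+\Delta\varepsilon).\tag{7}$$

All implied constants are absolute. We work with $T,\hat T$ from (5), with $q$ large. Put $t=K\gamma$ and $\tau=t+12tK$. Since $\ell\le N/2$, both $t$ and $\tau$ are $O(\varepsilon)$. Moreover,

$$\tau N^2/\ell^2=O(\varepsilon),\qquad a_k\ge8\ell^2/N^2\quad(0<|k|<K).\tag{8}$$

Let $\Pi$ denote projection onto constants. Set $T_\tau=T+\tau(I-\Pi)$ and $\hat T_\tau=\hat T+\tau(I-\Pi)$. We compare $T$, $T_\tau$, $\hat T_\tau$ and $\hat T$ in turn. Every Laplacian below has norm at most $2+O(\tau)<3$.

**The coupling.** Let $\varrho$ be the convolution of $\rho_K$ with the probability density $(K/\pi)\operatorname{sech}(Ku)$ on $\mathbb R$. It is a trigonometric polynomial of degree less than $K$ with

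$$0<\varrho\le K,\qquad|\varrho'|\le K\varrho,\qquad|\varrho''|\le K^2\varrho.$$

Define $\rho$ and $\xi$ by

$$\rho(z)\,(1\pm\xi(z))=\varrho(z\pm\gamma/2).$$

Then $\rho$ and $\rho\xi$ have degree less than $K$, with means one and zero. Since $\xi(z)=\tanh\frac12[\log\varrho(z+\gamma/2)-\log\varrho(z-\gamma/2)]$, we have $|\xi|\le t/2$ and $|\xi'|\le Kt$.

Give $H\times H$ the weights $\mu(\phi,z)=\rho(z)/q^2$. Define the isometries $J_1u(\phi,z)=u(\phi)$ and $J_2u(\phi,z)=u(\phi+z)$, and the averaging projections $P_i=J_iJ_i^*$. By (4) and the triangle inequality, $\|J_1Z-J_2Z\|=O(1/K)$.

Lemmas 1 and 2 now give a comparison rule. Suppose that weighted Laplacians $A,A'$ satisfy

$$AJ_1=J_1T_1,\qquad A'J_2=J_2T_2,\qquad\pm(A'-A)\preceq O(\varepsilon)A.\tag{9}$$

Then $|\bar\Phi(T_1,Z)-\bar\Phi(T_2,Z)|$ obeys (7).

**From $T$ to $T_\tau$.** Let $\nu_j=\rho_\ell(2\pi j/N)/N$ for $j\in\mathbb Z_N$, and let $Wu(\phi)=\sum_j\nu_ju(\phi+j\omega)$. This symmetric stochastic matrix annihilates $e_k$ for $0<|k|<K$, because $|kn|_N\ge\ell$. The matrix $J_1^*J_2$ annihilates $e_k$ for $|k|\ge K$. Hence $WJ_1^*J_2=\Pi$.

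From $1-\cos jx\le j^2(1-\cos x)$, the bound $|j|_N\le\frac N4|1-e^{2\pi ij/N}|$ and (4),

$$0\preceq I-W\preceq\Big(\sum_j\nu_j|j|_N^2\Big)T\preceq\frac{N^2}{\ell^2}T.$$

Let $\tilde T$ act as $T$ on the coordinate $\phi$, and define the weighted Laplacians

$$A=\tilde T+\tau(I-P_1),\qquad A'=\tilde T+\tau(I-J_1WJ_1^*).$$

Then $AJ_1=J_1T$, $A'J_2=J_2T_\tau$ and $0\preceq A'-A\preceq(\tau N^2/\ell^2)A$. This is (9). The same argument compares $\hat T$ with $\hat T_\tau$.

**From $T_\tau$ to $\hat T_\tau$: construction.** For $s=\pm1$ put

$$c_s(z,z')=t-(1-t)s\,(\xi(z)-\xi(z'))\in[0,2t].$$

Define three families of jumps out of $(\phi,z)$, for $s=\pm1$ and $z'\in H$.

| Family | Destination | Rate |
|---|---|---|
| 0 | $(\phi+s\omega,\ z+s\gamma)$ | $(1-t)(1+s\xi(z))/2$ |
| 1 | $(\phi+s\omega,\ z')$ | $\rho(z')c_s(z,z')/(2q)$ |
| 2 | $(\phi+z+s\hat\omega-z',\ z')$ | $\rho(z')c_s(z,z')/(2q)$ |

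Each family is reversible for $\mu$, by the definition of $\xi$ and the identity $c_s(z,z')=c_{-s}(z',z)$. Let $A_0,A_1,A_2$ be their Laplacians.

Families 0 and 1 together move $\phi$ by $s\omega$ at total rate exactly $1/2$. Families 0 and 2 move $\phi+z$ by $s\hat\omega$ at the same rate. Therefore

$$(A_0+A_1)J_1=J_1T,\qquad(A_0+A_2)J_2=J_2\hat T.$$

Families 1 and 2 each have total rate $t$. So $A_i=t(I-\Pi)-Q_i$ for $i=1,2$, where $Q_i$ is the matrix of jump rates minus $t\Pi$. Define the self-adjoint corrections

$$D_1=Q_2P_1+P_1Q_2-P_1Q_2P_1,\qquad D_2=Q_1P_2+P_2Q_1-P_2Q_1P_2.$$

They annihilate constants and satisfy $D_1J_1=Q_2J_1$ and $D_2J_2=Q_1J_2$.

Since $\rho\le K$ and $c_s\le2t$, each entry of $Q_2P_1$ or $Q_1P_2$ in column $y$ has modulus at most $2tK\mu(y)$. Taking adjoints and averaging preserve this bound. So the entries of $D_i$ have modulus at most $6tK\mu(y)$, and $\|D_i\|\le6tK$. It follows that

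$$A=A_0+A_1+A_2+D_1+12tK(I-\Pi),\qquad A'=A-D_1+D_2$$

are weighted Laplacians with $AJ_1=J_1T_\tau$ and $A'J_2=J_2\hat T_\tau$.

**From $T_\tau$ to $\hat T_\tau$: relative size.** All these operators commute with translations in $\phi$. They therefore preserve the orthogonal spaces $\mathcal V_k=\{e^{ik\phi}g(z)\}$. On $\mathcal V_k$, the projection $P_i$ has range spanned by $J_ie_k$.

As a function of $z'$, the product $\rho(z')c_s(z,z')$ has degree less than $K$. Hence $Q_2J_1e_k=Q_1J_2e_k=0$ for $|k|\ge K$, and this also holds for $k=0$. So $D_1$ and $D_2$ vanish on $\mathcal V_k$ unless $0<|k|<K$.

Fix such a $k$. Call $f=e^{ik\phi}g(z)$ *regular* if $|g|\le1$ and $|g'|\le2K$. The vectors $J_1e_k$ and $J_2e_k$ are regular. From the table,

$$Q_2J_1e_k=(\alpha+\beta\xi)J_2e_k,\qquad Q_1J_2e_k=(\alpha'+\beta'\xi)J_1e_k,$$

with constants $|\alpha|,|\alpha'|\le3t/2$ and $|\beta|,|\beta'|\le1$. Each of these is $2t$ times a regular vector. Thus, on $\mathcal V_k$, the difference $A'-A$ is a sum of six operators $u\mapsto O(t)\langle u,f\rangle\tilde f$ with $f,\tilde f$ regular.

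For regular $f$, the first row of the table gives $\|A_0f-a_kf\|=O(t)$. Since $\|A-A_0\|=O(\tau)$, we get $\|Af-a_kf\|=O(\tau)$. Also $A\succeq6tK\,I\succeq(\tau/3)I$ on $\mathcal V_k$, and $\tau\le a_k$ by (8). For $u\in\mathcal V_k$, the Cauchy–Schwarz inequality for the form of $A$ gives

$$a_k|\langle u,f\rangle|\le\langle u,Au\rangle^{1/2}\langle f,Af\rangle^{1/2}+O(\tau)\|u\|=O\big(\sqrt{a_k\langle u,Au\rangle}\big).$$

Consequently $|\langle u,(A'-A)u\rangle|=O(t/a_k)\langle u,Au\rangle=O(\varepsilon)\langle u,Au\rangle$. This proves (9). Adding the three comparisons and using (5) proves (7).

**Counting.** Take $K=\lceil c_1G/\kappa\rceil$ with a sufficiently large absolute constant $c_1$. Since $\kappa\le\Delta$, (7) shows that a resolvable frequency has $\varepsilon\ge c_2\kappa/\Delta$ for an absolute $c_2\in(0,1)$, where $\varepsilon=\infty$ if $\ell=0$. Equivalently,

$$\ell\le\ell_0:=K\sqrt{N\Delta/(c_2\kappa)}.$$

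For each $0<k<K$, at most $2\ell_0+k\le3\ell_0$ residues $n$ satisfy $|kn|_N\le\ell_0$. Allowing for both $n$ and $n+1$, there are at most $6K\ell_0$ resolvable frequencies. This is the stated bound. ∎
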